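# A Simple Proof of the Sparsity Bounds for Gamma-Process Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergraphs generated from Gamma processes serve as priors for sparse high-order interactions. Wang et al. (2022) bounded their sparsity ratio from above and below with high probability. Their lower bound requires a delicate study of the large jumps of the Gamma processes. We derive both bounds from one elementary law of large numbers. The key step is to cut the domain into unit cubes and observe that the edge counts along each cyclic diagonal are independent and identically distributed. The proof covers every edge order and any number of components. It also identifies the exact first-order behavior of the ratio, with a failure probability that decays faster than any polynomial.

## 1. Introduction

In data such as purchase records, each observation links several participants, and only a tiny fraction of the conceivable links ever occurs. The sparse tensor process of Tillinghast and Zhe (2021) reproduces this feature: as its size parameter $\alpha$ grows, the fraction of present $K$-way edges tends to zero. The main theoretical result of Wang et al. (2022) quantifies this decay by an upper and a lower bound.

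Their proof treats the two bounds differently. For the lower bound, it selects the jumps above a threshold of order $(\log\alpha)^{1/K}$, estimates the Lévy tail at that threshold from both sides, counts the selected jumps, and shows that every $K$-tuple of them becomes an edge. Numerical constants are carried through Poisson tail estimates, Bernstein's inequality and several union bounds.

This paper gives a shorter route. Our contributions are as follows.

- **Proof.** A single averaging lemma controls the edge count from both sides and supplies all the concentration needed for the node counts. We use only the independent Gamma increments, so no Lévy measure, jump threshold or tuning of constants appears.
- **Theory.** We recover the original bounds with their stated constants. The same argument shows that the ratio is asymptotic to $c/(\log\alpha)^K$ for a constant $c>0$.

## 2. Background

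Fix integers $K\ge2$ and $R\ge1$. A Gamma process is a random measure $W$ on $(0,\infty)$ that gives independent masses to disjoint intervals, with $W(I)\sim\mathrm{Gamma}(|I|,1)$. Thus, for a finite union $A$ of bounded intervals with total length $|A|$,

$$
\mathbb E\,e^{-sW(A)}=(1+s)^{-|A|}\qquad(s\ge0).\tag{1}
$$

Take independent Gamma processes $W_{k,r}$, where $1\le k\le K$ and $1\le r\le R$. Given these, let $T$ be a Poisson point process with mean measure

$$
M=\sum_{r=1}^R W_{1,r}\times\cdots\times W_{K,r}.
$$

The restriction of $T$ to $(0,\alpha]^K$ is the hypergraph process of Wang et al. (2022). Its distinct points are the *edges*, and their distinct $k$-th coordinates are the *active nodes* of type $k$. Write $N^\alpha$ for the number of edges and $D_k^\alpha$ for the number of active nodes of type $k$. The sparsity ratio is

$$
\rho_\alpha=\frac{N^\alpha}{\prod_{k=1}^K D_k^\alpha},
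$$

with $\rho_\alpha=0$ if there are no edges.

We say that $X_\alpha\to x$ *rapidly*, for a constant $x$, if

$$
\mathbb P(|X_\alpha-x|>\varepsilon)=O(\alpha^{-q})\quad\text{as }\alpha\to\infty,\qquad\text{for all }\varepsilon,q>0.
$$

By a union bound, finitely many rapid limits can be combined through any function that is continuous at the limit point. Implied constants may depend on $K$, $R$, $\varepsilon$ and $q$.

## 3. Theoretical Analysis of Sparsity

Our goal is the following result, which we prove with $C=1$. The parameters $K$ and $R$ stay fixed as $\alpha$ grows.

**Lemma 3.1** (Wang et al., 2022, Lemma 3.2)**.** *There is an absolute constant $C>0$ such that, for every sufficiently large $\alpha$, the inequalities*

$$
\frac{e^{-1.03(2K)^{1/K}K(\log\alpha)^{1/K}}}{2K\log\alpha}
\left[\frac{1.82}{(K-1)\log(1.01\alpha)}\right]^K
\le\rho_\alpha\le
\left[\frac{2.11}{(K-1)\log(0.99\alpha)}\right]^K\tag{2}
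$$

*hold with probability at least $1-(C\alpha)^{-K}$.*

It is easier to find the limits of the counts than to aim at (2) directly.

**Lemma 3.2.** *Let $\nu=\mathbb E N^1$ be the expected number of edges at $\alpha=1$. Then $0<\nu\le R$, and for each $k$,*

$$
\frac{N^\alpha}{\alpha^K}\to\nu
\qquad\text{and}\qquad
\frac{D_k^\alpha}{\alpha\log\alpha}\to R(K-1)
\qquad\text{rapidly.}
$$

*Proof sketch.* The $n^K$ unit cubes of $(0,n]^K$ split into cyclic diagonals of length $n$. Cubes on one diagonal use disjoint pieces of the Gamma processes, so $N^n/n^K$ is an average of i.i.d. sample means. For the nodes, (1) shows that $D_k^\alpha$ is conditionally Poisson with an explicit mean. The complete proof is in the Appendix.

*Proof of Lemma 3.1.* By Lemma 3.2,

$$
(\log\alpha)^K\rho_\alpha\to c:=\frac{\nu}{[R(K-1)]^K}\quad\text{rapidly},
\qquad 0<c\le\frac1{(K-1)^K}.\tag{3}
$$

Multiply (2) by $(\log\alpha)^K$. The lower bound then tends to $0$, and the upper bound tends to $[2.11/(K-1)]^K>2c$. For large $\alpha$, the two bounds therefore enclose $[c/2,2c]$. By (3), the probability that (2) fails is $O(\alpha^{-K-1})$, which is eventually at most $\alpha^{-K}$. ∎

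**Remark.** The original proof, written for $R=1$, evaluates $\psi(t)=\int_0^\infty(1-e^{-tx})e^{-x}x^{-1}\,dx$ as asymptotic to $\frac12\log t$. In fact $\psi'(t)=1/(1+t)$, so $\psi(t)=\log(1+t)$. Its intermediate estimate of $D_k^\alpha$ is therefore too small by a factor of two, which explains the difference from Lemma 3.2. As the proof above shows, the final bounds (2) remain true.

## 4. Related Work

The model extends the sparse graphs of Caron and Fox (2017), who already studied edges through the exchangeable array of counts in grid squares. For graphs, Veitch and Roy (2015) computed expected edge and node counts. Caron, Panero and Rousseau (2023) obtained almost sure asymptotics, including an edge density of order $1/\log^2$ in the Gamma case. Theirs is the closest precedent for (3). Lemma 3.1 additionally requires arbitrary $K$ and a failure probability of order $\alpha^{-K}$. For tensors, Tillinghast and Zhe (2021) proved that the ratio tends to zero, and Tillinghast, Wang and Zhe (2022) did the same for a hierarchical variant. The only earlier proof of (2) that we know of is that of Wang et al. (2022).

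Our tools are classical. Writing a dependent average as an average of i.i.d. sample means and then applying convexity is the device of Hoeffding (1963, Section 5) for U-statistics. The even-moment expansion is the familiar one from textbook proofs of the strong law. The conditional Poisson law of $D_k^\alpha$ was observed by Tillinghast and Zhe (2021) and is quoted in the original proof. We derive it from (1), by the subdivision argument behind Rényi's characterization of Poisson processes (Rényi, 1967; see also Kingman, 1993). Our contribution is to show that these tools suffice, and in particular that Hoeffding's device replaces the entire analysis of large jumps.

## 5. Conclusion

The sparsity bounds for Gamma-process hypergraphs follow from one law of large numbers, applied to a Gamma process, a Poisson process and the set of edges. The argument also shows that the upper bound in (2) has the correct order, and that the vanishing prefactor in the lower bound can be replaced by a positive constant depending on $K$ and $R$.

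## Appendix

Section A proves the averaging lemma, and Section B uses it to prove Lemma 3.2.

### A. A law of large numbers

For a tuple $\mathbf i=(i_1,\dots,i_d)$ of positive integers, let $Q_{\mathbf i}=\prod_{k=1}^d(i_k-1,i_k]$. Call a family of these cubes *separated* if any two of its index tuples differ in every coordinate.

**Lemma A.1.** *Let $\xi$ be a random measure on $(0,\infty)^d$. Suppose that the masses $\xi(Q_{\mathbf i})$ have a common law, with mean $\mu$ and all moments finite, and are mutually independent within each separated family. Then $\xi((0,\alpha]^d)/\alpha^d\to\mu$ rapidly.*

*Proof.* Fix an integer $q\ge1$. Let $\bar Y_n$ be the mean of $n$ independent copies $Y_1,\dots,Y_n$ of $\xi(Q_{\mathbf i})-\mu$. In the expansion of $\mathbb E(Y_1+\dots+Y_n)^{2q}$, a term vanishes if some index occurs exactly once. Each remaining term involves at most $q$ distinct indices, so there are $O(n^q)$ such terms. By Hölder's inequality, each is at most $\mathbb EY_1^{2q}$. Hence $\mathbb E\bar Y_n^{2q}=O(n^{-q})$.

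The shift $\mathbf i\mapsto\mathbf i+(1,\dots,1)$ modulo $n$ splits $\{1,\dots,n\}^d$ into $n^{d-1}$ orbits of size $n$, and each orbit indexes a separated family. Therefore $\xi((0,n]^d)/n^d-\mu$ is an average of $n^{d-1}$ variables, each distributed as $\bar Y_n$. Whatever the dependence between orbits, Markov's inequality and the convexity of $x^{2q}$ give

$$
\mathbb P\left(\left|\frac{\xi((0,n]^d)}{n^d}-\mu\right|>\varepsilon\right)
\le\varepsilon^{-2q}\,\mathbb E\bar Y_n^{2q}=O(n^{-q}).
$$

The claim for real $\alpha$ follows because $\xi((0,\alpha]^d)$ lies between its values at $\lfloor\alpha\rfloor$ and $\lceil\alpha\rceil$, and $\lceil\alpha\rceil/\lfloor\alpha\rfloor\to1$. ∎

With $d=1$, the lemma applies to a Gamma process and to a unit-rate Poisson process. It gives

$$
W_{k,r}((0,\alpha])/\alpha\to1\quad\text{rapidly},\tag{4}
$$

and, for all $\varepsilon,q>0$,

$$
\sup_{t\ge\alpha}\ \mathbb P\big(|\mathrm{Poisson}(t)/t-1|>\varepsilon\big)=O(\alpha^{-q}).\tag{5}
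$$

### B. Sparse hypergraph processes

*Proof of Lemma 3.2.*

**Analysis of $N^\alpha$.** Let $\xi(B)$ be the number of distinct points of $T$ in $B$. This is a random measure, and $N^\alpha=\xi((0,\alpha]^K)$.

Cut every $W_{k,r}$ into its restrictions to the intervals $(i-1,i]$. These pieces are i.i.d. up to translation. Given all of them, the restrictions of $T$ to different cubes are independent, and the law of $\xi(Q_{\mathbf i})$ is a fixed function of the translated pieces $W_{k,r}|_{(i_k-1,i_k]}$. Cubes in a separated family have no piece in common. So the masses $\xi(Q_{\mathbf i})$ all have the law of $N^1$ and are independent within each separated family.

For $Q=(0,1]^K$, counting the points of $T$ with multiplicity gives

$$
\mathbf 1\{T(Q)>0\}\le N^1\le T(Q).
$$

Here $T(Q)$ is conditionally Poisson with mean $M(Q)$, which is a sum of $R$ products of $K$ independent unit exponentials. Thus $M(Q)$ is positive, has mean $R$, and has all moments finite. Since Poisson moments are polynomials in the mean, $N^1$ has all moments finite, and $0<\nu\le R$. Lemma A.1 with $d=K$ now gives $N^\alpha/\alpha^K\to\nu$ rapidly.

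**Analysis of $D_k^\alpha$.** Fix $k$, let $\mathcal F$ be the $\sigma$-field generated by all $W_{\ell,r}$ with $\ell\ne k$, and put

$$
S_r=\prod_{\ell\ne k}W_{\ell,r}((0,\alpha]),\qquad
L_\alpha=\sum_{r=1}^R\log(1+S_r).
$$

If $A\subset(0,\alpha]$ is a finite union of intervals, the set $\{x\in(0,\alpha]^K:x_k\in A\}$ has $M$-mass $\sum_rS_rW_{k,r}(A)$. By (1),

$$
\mathbb P(A\text{ contains no active node of type }k\mid\mathcal F)
=\mathbb E\left[e^{-\sum_rS_rW_{k,r}(A)}\,\middle|\,\mathcal F\right]
=e^{-L_\alpha|A|}.
$$

This probability factorizes over disjoint intervals, so they are occupied independently given $\mathcal F$. Cut $(0,\alpha]$ into $m$ equal intervals. The number that contain an active node of type $k$ is then conditionally $\mathrm{Binomial}(m,1-e^{-\alpha L_\alpha/m})$. There are finitely many active nodes, so this number equals $D_k^\alpha$ for all large $m$. Letting $m\to\infty$, we obtain

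$$
D_k^\alpha\mid\mathcal F\ \sim\ \mathrm{Poisson}(\alpha L_\alpha).\tag{6}
$$

By (4), $S_r/\alpha^{K-1}\to1$ rapidly. Since $K\ge2$,

$$
L_\alpha-R(K-1)\log\alpha=\sum_{r=1}^R\log\frac{1+S_r}{\alpha^{K-1}}\to0\quad\text{rapidly}.
$$

Hence $L_\alpha/\log\alpha\to R(K-1)$ rapidly, and in particular $\mathbb P(L_\alpha<1)=O(\alpha^{-q})$ for every $q$. On the event $L_\alpha\ge1$, the Poisson mean in (6) is at least $\alpha$, so (5) gives

$$
\mathbb P\left(\left|\frac{D_k^\alpha}{\alpha L_\alpha}-1\right|>\varepsilon\right)
\le\mathbb P(L_\alpha<1)+O(\alpha^{-q})=O(\alpha^{-q}).
$$

Multiplying the rapid limits of $D_k^\alpha/(\alpha L_\alpha)$ and $L_\alpha/\log\alpha$ shows that $D_k^\alpha/(\alpha\log\alpha)\to R(K-1)$ rapidly. ∎
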